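# Sharp Label-Free Metrics for Coincident Anomaly Detection with Dependent Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

Operators of heavily instrumented systems seldom have labels with which to score an anomaly detector. Coincident learning (CoAD), due to Humble et al., uses two data inputs to bound the false positives, and hence the $F_\beta$ score, without labels. That guarantee is one-sided. It also requires the inputs to be independent within both classes and both models to be no worse than random. We assume only independence during normal operation. Given the anomaly fraction $\alpha$, a simple iteration bounds the false positives of every decision rule at once, and it is never worse than the best bound computable from the agreement statistics of two models. The guarantee is also two-sided. Suppose all but a fraction $\epsilon$ of the anomalies lie in an unknown set whose slices have normal probability at most $\delta_s$ and $\delta_q$. If $\delta_s+\delta_q+\alpha/(1-\alpha)<1$, our metric converges to within $O(\epsilon)$ of the supervised $F_\beta$, and to $F_\beta$ itself when $\epsilon=0$. The threshold is sharp, and for small $\epsilon$ the error is optimal up to an absolute constant. For finite inputs we determine exactly which anomaly supports guarantee exact evaluation. On all of them, a minimum cut and a transportation problem recover the normal class without knowledge of $\alpha$.

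## 1 Introduction

Particle accelerators, machine tools and gravitational-wave observatories record far more data than anyone can label. Unlabeled data suffice to build an anomaly detector for such a system. Choosing its thresholds, or comparing it with another detector, requires knowing how many of its alarms are false.

Humble, Zhang, O'Shea, Darve and Ratner [1] showed that two inputs $s$ and $q$ can replace the labels. Their method, CoAD, applies a binary model to each input and raises an alarm when both outputs $p_s,p_q$ equal one. Their main theorem [1, Theorem 2.1] assumes that $s$ and $q$ are independent given the true label and that neither model is worse than random. It bounds the fraction of false positives by
$$D=\mathbb E[p_s\mid\neg p_q]\;\mathbb E[p_q\mid\neg p_s],$$
which gives a lower bound $\hat F_\beta$ on the supervised score $F_\beta$.

Three issues remain. First, independence among anomalies is often implausible, since the type and severity of a fault affect both inputs. Without it the inequality can fail (Section 4.3). Second, the condition on the models refers to the missing labels. Third, a lower bound alone does not show that its maximizer is a good detector. The near-supervised performance in the experiments of [1] is not explained by that theorem.

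This work addresses all three. An upper bound on the normal distribution of one input yields an upper bound on that of the other. One such step essentially reproduces $D$. Repeating the step on the whole joint distribution keeps the bound valid and, under a sharp condition, drives it to the true false-positive fraction.

### 1.1 Contributions

We assume that the inputs are independent for normal examples, and we allow any distribution of anomalies. Our results are as follows.

1. We bound the false positives of all decision rules simultaneously and prove an explicit bound on the slack (Theorem 2.3). Maximizing the resulting metric is therefore nearly as good as maximizing $F_\beta$ (Corollary 2.4).
2. For a pair of models, we find the smallest valid bound that depends only on $\alpha$ and their agreement statistics, and we show that ours is at least as good (Theorem 2.5). We also obtain a stronger conclusion than that of [1] from weaker hypotheses (Corollary 2.6).
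3. We show that no label-free method improves the threshold in Theorem 2.3 or the order of its limiting error (Theorem 2.7).
4. For finite inputs, we give a necessary and sufficient condition on the support of the anomalies for exact evaluation, and an efficient algorithm that succeeds whenever it holds (Theorem 2.8).
5. We treat unknown $\alpha$ and finite samples (Theorem 2.9).

## 2 Coincident Learning with Dependent Anomalies

Let $y\in\{0,1\}$ be the hidden label, with $\alpha=\mathbb P(y=1)\in(0,1)$. Put
$$w=1-\alpha,\qquad r=\frac{\alpha}{1-\alpha}.$$
Let $m(s,q)$ be the density of the inputs with respect to a product of two $\sigma$-finite measures, and let $m_s,m_q$ be its marginals. For finite inputs, $m$ is a table and integrals are sums.

**Assumption 2.1.** The inputs are independent given $y=0$. That is, for some probability densities $f$ and $g$,
$$m(s,q)=w\,f(s)g(q)+e(s,q),\qquad e\ge0,\qquad \int e=\alpha. \tag{1}$$

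We call (1) a *decomposition* of $m$, and write $f(A)=\int_A f$. The assumption survives separate processing of each input. Thus $s$ and $q$ may be raw data, scores, or the binary outputs of two models.

A *rule* is a measurable function $\phi(s,q)\in[0,1]$. CoAD uses the rule $\phi=p_sp_q$. The alarm fraction, false-positive fraction and supervised score of a rule are
$$J(\phi)=\int\phi\,m,\qquad \mathrm{FP}(\phi)=w\int\phi\,fg,\qquad F_\beta(\phi)=\frac{(1+\beta^2)(J-\mathrm{FP})}{J+\alpha\beta^2}.$$
Precision and recall are $F_0$ and $F_\infty$. As in [1], we work with the population distribution and take $\alpha$ as given. Theorems 2.8 and 2.9 relax this.

### 2.1 The Iterated Objective

By (1), $f\le m_s/w$ and $g\le m_q/w$. Suppose we know that $g\le v$. If $f(s)=t>0$, then $g$ also lies below $m(s,\cdot)/(wt)$. The minimum of these two upper bounds must have mass at least one, which limits $t$. We therefore start from $u_0=m_s/w$ and $v_0=m_q/w$, and set
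$$
\begin{aligned}
u_{k+1}(s)&=\sup\Big\{t>0:\int\min\Big\{v_k(q),\frac{m(s,q)}{wt}\Big\}\,dq\ge1\Big\},\\
v_{k+1}(q)&=\sup\Big\{t>0:\int\min\Big\{u_k(s),\frac{m(s,q)}{wt}\Big\}\,ds\ge1\Big\},
\end{aligned}\tag{2}
$$
with $\sup\emptyset=0$. On a finite table the sums are piecewise linear in $1/t$, so a step takes one sort per row and per column. Our false-positive bound and metric are
$$D_k(\phi)=\int\phi\,\min\{m,\;w\,u_kv_k\},\qquad \hat F^{(k)}_\beta(\phi)=\frac{(1+\beta^2)(J-D_k)}{J+\alpha\beta^2}.$$

Their accuracy depends on how the anomalies are arranged. For a set $Z$ of pairs, write $Z_s=\{q:(s,q)\in Z\}$ and $Z^q=\{s:(s,q)\in Z\}$ for its slices.

**Definition 2.2.** The anomalies are *$(\delta_s,\delta_q,\epsilon)$-coincident* if some measurable set $Z$ satisfies
$$f(Z^q)\le\delta_s\ \text{ for all } q,\qquad g(Z_s)\le\delta_q\ \text{ for all } s,\qquad \mathbb P\big((s,q)\notin Z\mid y=1\big)\le\epsilon .$$
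The *margin* is $\gamma=1-\delta_s-\delta_q-r$.

For example, this holds if there exist two binary models with false-alarm rates $\delta_s,\delta_q$ and joint recall $1-\epsilon$. In general $Z$ need not be a rectangle. The iteration is given neither $Z$ nor the three parameters. Our main result follows; the proofs of all results are in the Appendix.

**Theorem 2.3.** *Suppose Assumption 2.1 holds.*

*(a) For every rule $\phi$ and every $k\ge0$,*
$$\mathrm{FP}(\phi)\le D_{k+1}(\phi)\le D_k(\phi).$$
*Hence $\hat F^{(k)}_\beta\le F_\beta$, and $D_\infty=\lim_kD_k$ exists.*

*(b) If the anomalies are $(\delta_s,\delta_q,\epsilon)$-coincident with margin $\gamma>0$, then for every $\phi$ and $k$,*
$$D_k(\phi)-\mathrm{FP}(\phi)\le3\alpha\Big(\frac{\epsilon}{\gamma}+(1-\gamma)^k\Big).$$
*If moreover $\epsilon<\gamma$, then*
$$D_\infty(\phi)-\mathrm{FP}(\phi)\le\frac{7\alpha\epsilon}{1-\delta_s-\delta_q}.$$
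*In particular, if $\epsilon=0$, the limiting precision, recall and $F_\beta$ of every rule equal their supervised values.*

The error is proportional to $\alpha$, so the guarantee for $F_\beta$ does not weaken as anomalies become rare.

**Corollary 2.4.** *In the setting of Theorem 2.3(b), for $0<\beta\le\infty$ and every rule,*
$$0\le F_\beta-\hat F_\beta^{(k)}\le3(1+\beta^{-2})\Big(\frac\epsilon\gamma+(1-\gamma)^k\Big).$$
*A maximizer of $\hat F^{(k)}_\beta$ over any class of rules has $F_\beta$ within this amount of the supervised optimum over that class.*

We now compare with [1]. Let $p_s(s),p_q(q)\in[0,1]$ be any two models, categorical or continuous. Put $\mu_s=\mathbb E[p_s]$, $\mu_q=\mathbb E[p_q]$ and $J=\mathbb E[p_sp_q]$. Their agreement table is
$$P_{11}=J,\qquad P_{10}=\mu_s-J,\qquad P_{01}=\mu_q-J,\qquad P_{00}=1-\mu_s-\mu_q+J.$$
With $S=w-P_{10}-P_{01}$, define
$$
D^\star=\begin{cases}\dfrac{S-\sqrt{S^2-4P_{10}P_{01}}}{2}&\text{if } wJ>\mu_s\mu_q,\\[6pt] J&\text{otherwise.}\end{cases}
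$$

**Theorem 2.5.** *Under Assumption 2.1, every pair of models satisfies*
$$\mathrm{FP}(p_sp_q)\le D_\infty(p_sp_q)\le D^\star.$$
*If $J\le w$, then $D^\star$ is the smallest valid bound that depends only on $(\alpha,\mu_s,\mu_q,J)$. Precisely, there are a distribution satisfying Assumption 2.1 and two categorical models, with the same four numbers, for which $\mathrm{FP}=D^\star$.*

In this notation, the bound of [1] is $D=P_{10}P_{01}/\big((1-\mu_s)(1-\mu_q)\big)$. Let $c=J-\mu_s\mu_q$ be the covariance of the outputs.

**Corollary 2.6.** *Suppose Assumption 2.1 holds and $\mu_s,\mu_q<1$.*

*(a) If $\mu_s,\mu_q\le\frac12$ and $\alpha<\frac12$, then $D^\star\le\frac{1-\alpha}{(1-2\alpha)^2}\,D$.*

*(b) If $c>\alpha J$ and $D>0$, then $D^\star\le D$ if and only if $J-D+c\ge\alpha$.*

*(c) Suppose the models are categorical and $\mathbb E[p_s\mid y=0]\le\mathbb E[p_s\mid\neg p_q]$, as the hypotheses of [1] imply. Then*
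$$\mathrm{FP}(p_sp_q)\le\min\Big\{J,\frac{P_{10}P_{01}}{P_{00}}\Big\}\le D,$$
*where the ratio is read as $\infty$ if $P_{00}=0$. The second inequality is strict unless $c=0$ or $D=0$.*

By (a), the inequality of [1] holds up to a factor $1+O(\alpha)$ for arbitrary anomalies and models of arbitrary quality. By (b), it holds with no loss under an observable condition. For models that seldom fire, this condition says roughly that the estimated recall $(J-D)/\alpha$ exceeds $\frac12$. Part (c) contains [1, Theorem 2.1] and does not use $\alpha$. The ratio appearing there is the classical ABCD background estimate of particle physics [4].

### 2.2 Properties of the Bound

We first show that Theorem 2.3(b) cannot be substantially improved. Call a function $\tilde D(m,\alpha,\phi)$ *valid* if $\tilde D\ge\mathrm{FP}(\phi)$ whenever Assumption 2.1 holds.

**Theorem 2.7.** *Fix $\alpha\in(0,\frac12]$ and $\delta_s,\delta_q\in[0,1]$, and let $\tilde D$ be valid.*

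*(a) If $\gamma\le0$, there are a distribution with $(\delta_s,\delta_q,0)$-coincident anomalies and a rule of recall one for which $\tilde D\ge J=\mathrm{FP}+\alpha$.*

*(b) If $0\le\epsilon<\gamma$, there are a distribution with $(\delta_s,\delta_q,\epsilon)$-coincident anomalies and a rule for which*
$$\tilde D-\mathrm{FP}\ge\frac{\alpha\epsilon}{2(1-\delta_s-\delta_q)}.$$

Thus for $\epsilon=0$, a positive margin makes our metric exact, while at zero margin it can be impossible to certify any true positives. For $\epsilon<\gamma$, our limiting error bound is within a factor of 14 of the best possible.

Theorem 2.7 takes the worst case over sets $Z$ with given slice bounds. For finite inputs we can settle each nonempty $Z$ separately. Define
$$h(Z)=\max\{f(A)+g(B):\ \emptyset\ne A\times B\subseteq Z\}.$$
We always have $h(Z)\le\delta_s+\delta_q$, and $h(Z)$ can be nearly half of that sum (Section 4.3).

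The following procedure sees only $m$. First discard input values of probability zero.

1. Choose sets $A,B$ that maximize $m_s(A)+m_q(B)$ subject to $m>0$ on $A\times B$.
2. Choose positive functions $u$ on $A$ and $v$ on $B$ that solve
$$\max\ \sum_{A\times B}m(s,q)\log\big(u(s)v(q)\big)\quad\text{subject to}\quad u(s)v(q)\le m(s,q).$$
Output $uv$, extended by zero.

Step 1 asks for a maximum-weight independent set in the bipartite graph of zero cells, which is a minimum-cut problem. Step 2 is a linear program in $\log u$ and $\log v$. It is the dual of a transportation problem with cost $\log m$.

**Theorem 2.8.** *Let the input spaces be finite, and fix $f$, $g$, $\alpha$ and a nonempty set $Z$.*

*(a) Suppose $h(Z)+r<1$. For every $e$ vanishing off $Z$, (1) is the only decomposition of $m$ with anomaly fraction at most $\alpha$, and the procedure outputs $wfg$. It therefore determines $\alpha$ and the exact $F_\beta$ of every rule.*

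*(b) Suppose $h(Z)+r\ge1$ and neither $f$ nor $g$ is a point mass. For some $e$ vanishing off $Z$, the table $m$ has a second decomposition with the same $\alpha$. No valid bound is then exact for all rules.*

When $\alpha$ is known, success can be certified. The output defines a decomposition of $m$. One checks that its anomaly fraction is $\alpha$ and that it satisfies the condition in (a) with $Z=\{m>uv\}$. Computing $h(Z)$ takes one minimum cut per cell of $Z$. If both checks pass, uniqueness shows that this decomposition is the true one. Otherwise $D_k$ remains available.

Finally, we return to the iteration and remove the need to know $\alpha$ and $m$ exactly.

**Theorem 2.9.** *Suppose Assumption 2.1 holds.*

*(a) Let $\hat\alpha$ be the infimum of those $\alpha'\in[0,1)$ for which the iteration, run with $1-\alpha'$ in place of $w$, has $\int u_k\ge1$ for all $k$. Then $\hat\alpha\le\alpha$. In the setting of Theorem 2.3(b), $\hat\alpha\ge\alpha(1-3\epsilon/\gamma)$.*

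*(b) Let $\hat m$ be the empirical table of $n$ independent examples on $M$ cells. For $\eta\in(0,1)$, put*
$$L=\log(M/\eta),\qquad \bar m=\big(\sqrt{\hat m}+\sqrt{L/n}\big)^2,\qquad \Delta=2\sqrt{ML/n}+ML/n.$$
*Compute $\bar D_k$ from $\bar m$ and any $\bar\alpha\in[\alpha,1)$. With probability at least $1-\eta$, all rules and all $k$ satisfy*
$$\mathrm{FP}(\phi)\le\bar D_k(\phi),\qquad 0\le\sum\phi\,\bar m-J(\phi)\le\Delta .$$
*On the same event, if the anomalies are $(\delta_s,\delta_q,\epsilon)$-coincident and $\bar\gamma=1-\delta_s-\delta_q-\frac{\bar\alpha+\Delta}{1-\bar\alpha}$ is positive, then*
$$\bar D_\infty(\phi)-\mathrm{FP}(\phi)\le\frac{3(\alpha\epsilon+\bar\alpha-\alpha+\Delta)}{\bar\gamma}.$$

## 3 Related Work

### 3.1 Evaluation without labels

The closest work is [1], from which we take the setting and the idea of inserting a false-positive bound into $F_\beta$. CoAD has since been applied to tokamak plasmas [2] and gravitational waves [3], using losses built from correlation and covariance. The latter study selects models with the precision and recall estimates of [1]. We know of no later strengthening of the guarantee itself.

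Disagreement between conditionally independent views was used earlier in co-training [5, 6]. The ABCD method [4] relies on an independent background, as we do, but needs prescribed control regions that contain little signal. Our iteration needs no such regions to be specified. Zhao and Nguyen [7] control the false discovery rate asymptotically for simultaneous signals in independent experiments. Partial identification methods [8, 9] allow dependence in both classes and instead use outside information on the accuracy of a reference test or score.

### 3.2 Recovering an independent component

Classical identifiability results for nonparametric product mixtures use at least three views, independent within every component [10, 11]. Kanamori, Hirose and Yamamoto [12] need independence only on a pair of coordinates, but they observe several mixtures of the same components. We have two views, one mixture, and one independent component.

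The smallest $\alpha$ for which a table has a decomposition (1) is the mixture index of fit of Rudas, Clogg and Lindsay [13]. Pearson and Lladser [14] study the complementary weight for binary strings. They note that the largest independent component need not be unique, and they compute it by enumerating vertices in logarithmic coordinates. The related problem of rank-one nonnegative underapproximation is NP-hard [15]. Theorem 2.8 identifies the supports for which the planted component is always the unique largest one, and it finds that component efficiently.

There are analogous results for corruptions of either sign. Terbeck and Davies [16] characterize the identifiable interaction patterns in additive two-way tables and recover them by $L^1$ fitting. Row and column sparsity conditions are standard in low-rank plus sparse recovery [17]. Our conditions instead weight cells by the normal distribution, and they use both the sign and the total mass of the corruption. Among our tools, (2) is a form of constraint propagation [18], and the use of level sets in Theorem 2.8 is familiar from the theory of couplings with given marginals [19].

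## 4 Examples

We evaluate the conditions of Section 2 in three settings. The first two come from [1]. All values are analytic.

### 4.1 Synthetic outliers

In the synthetic experiment of [1], normal inputs follow $|\mathcal N(0,1)|$, anomalous inputs follow $1+|\mathcal N(0,1.5)|$, and $\alpha=0.05$. Taking $Z=[1,\infty)^2$ gives $\epsilon=0$, $\delta_s=\delta_q<0.318$ and $\gamma>0.31$. Every rule therefore satisfies
$$0\le D_k-\mathrm{FP}\le0.15\cdot0.69^k.$$
In contrast, $D\ge\mathrm{FP}/0.95$ for every pair of positive thresholds. The ratio $D/\mathrm{FP}$ is unbounded as the thresholds grow, because the anomalies have the heavier tail.

### 4.2 Overlapping sets

Suppose there exist two categorical models that both fire on every anomaly. Their joint alarm region gives $\epsilon=0$, $\delta_s=(\mu_s-\alpha)/w$ and $\delta_q=(\mu_q-\alpha)/w$. Hence
$$\gamma=\frac{1-\mu_s-\mu_q}{1-\alpha}.$$
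The overlapping-sets scenario of [1, Section 2.2] has such models with $\mu_s,\mu_q\le\frac12$. Unless both rates equal $\frac12$, our limiting metric is exact there for every rule. This needs neither independence among anomalies nor the other conditions of that scenario.

### 4.3 Anomalies invisible in either input

Let normal inputs be independent and uniform on $\mathbb Z_K$. Let anomalies have $s=q$, also uniform. Suppose both models flag the same set, of probability $\mu\in(0,1)$. Neither is worse than random, yet
$$D=w^2\mu^2<w\mu^2=\mathrm{FP}.$$
So $D$ is not a valid bound here. Ours is exact in the limit once $2/K+r<1$.

General rules also matter in this example. A categorical product rule of recall $x$ has $\mathrm{FP}\ge wx^2$, so $F_1\le2\alpha x/(wx^2+\alpha)\le\sqrt r$. The rule $\mathbf 1\{s=q\}$ has $F_1=2\alpha/(2\alpha+w/K)$, which tends to one as $K$ grows.

More generally, let $K$ be prime and $Z=\{(s,q):q-s\in T\}$, where $1\le|T|=d<K$. Then $\delta_s+\delta_q=2d/K$. The Cauchy–Davenport inequality $|B-A|\ge\min\{K,|A|+|B|-1\}$ gives $h(Z)=(d+1)/K$. For rare anomalies, Theorem 2.8 thus applies even when they cover almost the entire table.

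### 4.4 Limitations

We still require independence during normal operation. The iteration acts on a joint density, so high-dimensional inputs must first be reduced to scores or bins, using separate data if Theorem 2.9(b) is to apply. We have not tested the method on real data, and we do not claim that the finite-sample rate is optimal. Theorem 2.8 concerns exact finite tables; our stability results use the stronger slice condition. Lastly, $D^\star$ can exceed $D$. Theorem 2.5 shows that this is unavoidable under Assumption 2.1 alone. A user who accepts the hypotheses of [1] should take the smaller of $D_\infty$ and the bound in Corollary 2.6(c).

## 5 Conclusion

Independence of two inputs during normal operation, together with an upper bound on the anomaly fraction, suffices to bound the false positives of any detector. When the anomalies are coincident with positive margin, the bound is also accurate, and unlabeled model selection provably approaches supervised model selection. The margin condition is sharp. It remains open to find a stable version of Theorem 2.8 and to determine the threshold for three or more inputs.

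## A Appendix

### A.1 The Iterated Objective (Proofs)

In the next two lemmas, $m$ is any nonnegative integrable function and $w$ is any positive number. We discard the null sets on which a marginal of $m$ is infinite. Statements about $u_k$ have symmetric versions for $v_k$. We call $t$ *admissible* if it belongs to the set in (2).

**Lemma A.1.**

*(i) The functions $u_k$ are measurable and finite, and $u_{k+1}\le u_k$.*

*(ii) For every $s$ and every measurable $\chi(q)\in[0,1]$,*
$$w\,u_{k+1}(s)\Big(1-\int\chi v_k\Big)\le\int(1-\chi(q))\,m(s,q)\,dq. \tag{3}$$

*(iii) If $m\ge w'fg$, where $f,g$ are probability densities and $w'\ge w$, then $u_k\ge(w'/w)f$ for all $k$.*

*Proof.* The integral in (2) is measurable in $s$ and nonincreasing in $t$. The supremum can therefore be taken over rational $t$, which gives measurability by induction.

A minimum is at most any convex combination of its arguments. Thus every admissible $t$ satisfies
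$$1\le\int\chi v_k+\frac1{wt}\int(1-\chi)\,m(s,q)\,dq .$$
Taking $\chi=0$ gives $u_{k+1}\le u_0<\infty$. Rearranging and letting $t$ tend to the supremum gives (3), which is trivial if no $t$ is admissible. The update is monotone in $(u_k,v_k)$. Hence $u_1\le u_0$ and $v_1\le v_0$ imply that both sequences are nonincreasing.

For (iii), the case $k=0$ follows by integration. Suppose $v_k\ge(w'/w)g\ge g$ and $f(s)>0$. For $t=(w'/w)f(s)$, both terms of the minimum in (2) are at least $g(q)$. So $t$ is admissible. ∎

**Lemma A.2.** *Let $m=wfg+e$, where $f,g$ are probability densities and $e\ge0$. Let $Z$ satisfy the slice bounds of Definition 2.2, and let $r,\lambda$ be numbers such that*
$$\int e\le wr,\qquad\int_{Z^c}e\le w\lambda .$$
*Put $G=1-\delta_s-\delta_q$, suppose $\gamma=G-r>0$, and define $E_k=\lambda+\int_Z(u_kv_k-fg)$. Then*
$$\int\big(\min\{m,wu_kv_k\}-wfg\big)\le wE_k,\qquad\int u_{k+1}\le1+E_k, \tag{4}$$
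*and*
$$E_k\le3\big(\lambda/\gamma+r(1-\gamma)^k\big). \tag{5}$$
*If $\lambda<\gamma r$, then $\lim_kE_k\le7\lambda/G$.*

*Proof.* For the first part of (4), bound the minimum by $m$ off $Z$ and by $wu_kv_k$ on $Z$.

Next put $\ell(s)=w^{-1}\int_{(Z_s)^c}e(s,q)\,dq$, so that $\int\ell\le\lambda$. Taking $\chi=\mathbf 1_{Z_s}$ in (3) gives
$$u_{k+1}(s)\Big(1-\int_{Z_s}v_k\Big)\le f(s)\big(1-g(Z_s)\big)+\ell(s). \tag{6}$$
Integrating over $s$ and using $u_{k+1}\le u_k$ gives the second part of (4).

To prove (5), we track the excess mass on slices:
$$x_k=\sup_q\int_{Z^q}(u_k-f),\qquad x'_k=\sup_s\int_{Z_s}(v_k-g),\qquad z_k=\max\{x_k,x_k'\}.$$
By Lemma A.1, $f\le u_k\le u_0$, and $\int(u_0-f)\le r$. The same holds for $v_k$ and $g$. All three sequences are therefore nonincreasing and lie in $[0,r]$.

Insert $\int_{Z_s}v_k\le g(Z_s)+z_k$ into (6), and subtract $f(s)(1-g(Z_s)-z_k)$ from both sides. Since $u_{k+1}\ge f$ and $1-g(Z_s)\ge\delta_s+G$, we obtain
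$$\big(u_{k+1}(s)-f(s)\big)(\delta_s+G-z_k)\le f(s)z_k+\ell(s).$$
Integrating over $Z^q$ and taking the supremum over $q$ gives
$$x_{k+1}(\delta_s+G-z_k)\le\delta_sz_k+\lambda. \tag{7}$$
Because $G-z_k\ge\gamma$ and $\delta_s+\gamma\le1$, this implies
$$x_{k+1}-\frac\lambda\gamma\le\frac{\delta_s}{\delta_s+\gamma}\Big(z_k-\frac\lambda\gamma\Big)\le(1-\gamma)\Big(z_k-\frac\lambda\gamma\Big)_+ .$$
The same argument applies to $x'_{k+1}$, with $\delta_q$ in place of $\delta_s$. Hence $z_k\le\lambda/\gamma+r(1-\gamma)^k$.

Write $u_kv_k-fg=(u_k-f)g+u_k(v_k-g)$ and use $\int u_k\le1+r$. This gives
$$E_k\le\lambda+x_k+(1+r)x'_k\le\lambda+(2+r)z_k. \tag{8}$$
Since $\gamma+r\le1$, (5) follows.

Finally, suppose $\lambda<\gamma r$, and let $z=\lim z_k$. One of $x_k,x'_k$ tends to $z$, so (7) or its symmetric version gives
$$z(G-z)\le\lambda<r(G-r).$$
The function $t(G-t)$ decreases on $[G/2,G]$, and $z\le r<G$. It follows that $z<G/2$, and therefore $z\le2\lambda/G$. By (8), $\lim E_k\le\lambda+6\lambda/G\le7\lambda/G$. ∎

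**Proof of Theorem 2.3.** By Lemma A.1, $\min\{m,wu_kv_k\}$ is nonincreasing in $k$ and at least $wfg$. This proves (a). The integrand in the first part of (4) is thus nonnegative, so $D_k(\phi)-\mathrm{FP}(\phi)\le wE_k$ for every rule. Part (b) follows from Lemma A.2 with $\lambda=r\epsilon$, since $wr=\alpha$. ∎

**Proof of Corollary 2.4.** We have
$$F_\beta-\hat F^{(k)}_\beta=\frac{(1+\beta^2)(D_k-\mathrm{FP})}{J+\alpha\beta^2}\le(1+\beta^{-2})\,\frac{D_k-\mathrm{FP}}{\alpha}.$$
Theorem 2.3 now gives the stated bound; call it $b$. If $\hat\phi$ is a maximizer, then every $\phi$ in the class satisfies
$$F_\beta(\hat\phi)\ge\hat F^{(k)}_\beta(\hat\phi)\ge\hat F^{(k)}_\beta(\phi)\ge F_\beta(\phi)-b.\qquad∎$$

**Proof of Theorem 2.5.** Define
$$\psi(x)=(x+P_{10})(x+P_{01})-wx=x^2-Sx+P_{10}P_{01}.$$
Then $\psi(J)=\mu_s\mu_q-wJ$. If $\psi(J)<0$, then $J$ lies strictly between two real roots, and $D^\star$ is the smaller root. Otherwise $D^\star=J$.

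*Upper bound.* Let $a=\lim_k\int p_su_k$, $b=\lim_k\int p_qv_k$ and $x=wab$. Then $D_\infty(p_sp_q)\le\min\{J,x\}$, so we may assume $\psi(J)<0$.

Take $\chi=p_q$ in (3), integrate against $p_s$, and let $k\to\infty$. This gives $wa\le x+P_{10}$, and symmetrically $wb\le x+P_{01}$. Multiplying the two inequalities gives $\psi(x)\ge0$.

From $u_k\le u_0$ and $v_k\le v_0$ we also have $wa\le\mu_s$ and $wb\le\mu_q$. Hence $wx\le\mu_s\mu_q<wJ$. Since $x<J$ and $\psi(x)\ge0$, we conclude that $x\le D^\star$.

*Sharpness.* Let $\mathcal K$ be the set of $(a,b)\in[0,1]^2$ such that
$$wab\le P_{11},\quad wa(1-b)\le P_{10},\quad w(1-a)b\le P_{01},\quad w(1-a)(1-b)\le P_{00}.$$
This set is compact and contains $(\int p_sf,\int p_qg)$. Each of its points gives a decomposition of the table $(P_{ij})$ on binary inputs, with anomaly fraction $\alpha$. In that decomposition, the models $p_s=s$ and $p_q=q$ have $\mathrm{FP}=wab$.

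Choose $(a,b)\in\mathcal K$ maximizing $a+b$, and put $x=wab$. By the upper bound, $x\le D^\star\le J$. If $x=J$ we are done, so suppose $x<J\le w$. Maximality has four consequences.

- We have $a,b<1$. They are not both one, since $x<w$. If exactly one equals one, the other can be increased within $\mathcal K$.
- The second and third constraints are equalities, since otherwise $a$ or $b$ can be increased. Hence the roots of $\psi$ are $x$ and $x'=w(1-a)(1-b)$, which have sum $S$ and product $P_{10}P_{01}$.
- We have $a+b<1$, and so $x<x'$. Indeed, moving to $(a+t,b+t)$ changes both middle left-hand sides by $wt(1-a-b-t)$. If $a+b\ge1$, this move stays in $\mathcal K$ for small $t>0$.
- We have $x'>J$. Indeed, moving to $(1-b,1-a)$ increases the coordinate sum, preserves the middle left-hand sides, and exchanges $x$ with $x'$. Since $x<x'\le P_{00}$, that point would be in $\mathcal K$ if $x'\le J$.

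Thus $x<J<x'$, which gives $D^\star=x$. ∎

**Proof of Corollary 2.6.** Direct expansion gives
$$(1-\mu_s)(1-\mu_q)=P_{00}-c,\qquad J-D=\frac{c\,(1-J)}{(1-\mu_s)(1-\mu_q)}. \tag{9}$$

(a) Here $J\le\frac12<w$, so the preceding proof gives $D^\star=wab$ for some $(a,b)\in\mathcal K$. Since $wb\le\mu_q$ and $\mu_q\le\frac12$,
$$P_{10}\ge a(w-\mu_q)\ge a(1-2\alpha)(1-\mu_q).$$
Multiply this by the symmetric inequality for $b$.

(b) The condition $c>\alpha J$ means that $\psi(J)<0$, and it gives $D<J$ by (9). Hence $D^\star\le D$ if and only if $\psi(D)\le0$. Substituting $P_{10}P_{01}=D(P_{00}-c)$ gives
$$\psi(D)=D\big(\alpha-(J-D)-c\big).$$

(c) Under the hypotheses of [1], $\mathbb E[p_s\mid\neg p_q]$ is a weighted average of $\mathbb E[p_s\mid y=0]$ and $\mathbb E[p_s\mid y=1]$, and the latter is at least the former. This proves the claimed implication.

Now let $a=\mathbb E[p_s\mid y=0]$ and $b=\mathbb E[p_q\mid y=0]$. The hypothesis reads $aP_{00}\le(1-a)P_{10}$. Therefore
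$$\mathrm{FP}\cdot P_{00}=wb\cdot aP_{00}\le wb(1-a)P_{10}\le P_{01}P_{10}.$$
Also $\mathrm{FP}\le J$. If $c\ge0$, then (9) gives $P_{10}P_{01}/P_{00}\le D$, strictly when $c,D>0$. If $c<0$, then (9) gives $J<D$. ∎

### A.2 Properties of the Bound (Proofs)

Both impossibility results use the following construction on finite spaces.

**Lemma A.3.**

*(i) Let $f',g'$ be probability vectors with $\sum(f'g'-fg)_+\le r$. Let $e$ be $w(f'g'-fg)_+$ plus a point mass, at any chosen cell, that brings its total to $\alpha$. Then $m=wfg+e$ also has a decomposition with normal part $wf'g'$.*

*(ii) Let $A,B$ be nonempty, with $a=f(A)<1$ and $b=g(B)<1$. Put $H=1-a-b$. For $0\le t\le\min\{1-a,1-b\}$, there are probability vectors $f',g'$ with $f'(A)=a+t$ and $g'(B)=b+t$ such that $f'g'-fg$ does not change sign within any of the four blocks below. Its totals on them are:*

| $A\times B$ | $A\times B^c$ | $A^c\times B$ | $A^c\times B^c$ |
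|---|---|---|---|
| $t(1-H+t)$ | $t(H-t)$ | $t(H-t)$ | $-t(1+H-t)$ |

*Proof.* For (i), observe that $m\ge wf'g'$. For (ii), keep the conditional distributions on $A$, $A^c$, $B$ and $B^c$, and change only the masses of these sets. If $a$ or $b$ is zero, choose the corresponding conditional distribution arbitrarily. On each block, $fg$ and $f'g'$ are then multiples of one probability vector. The totals follow by expansion. ∎

**Proof of Theorem 2.7.** We use binary inputs, with $f(1)=a$, $g(1)=b$, $A=B=\{1\}$ and $Z=\{(1,1)\}$. The point mass of Lemma A.3(i) is placed in $Z$. A valid bound must hold for both of the resulting decompositions.

(a) Since $0\le1-r\le\delta_s+\delta_q$, we can choose $a\in[0,\delta_s]$ and $b\in[0,\delta_q]$ with $a+b=1-r$. Take $t=H=r$. The four totals are $r,0,0,-r$, so $e$ is a mass $\alpha$ at $(1,1)$. The rule $\phi=sq$ has recall one. In the second decomposition all of its alarms are false, so $\tilde D\ge J=\mathrm{FP}+\alpha$.

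(b) Take $a=\delta_s$, $b=\delta_q$ and $t=r\epsilon/(2H)$. Since $\epsilon<\gamma=H-r$, we have $t<r/2<H$. The positive part of $f'g'-fg$ has mass $t(1+H-t)\le2t\le r$. Its mass off $Z$ is $2t(H-t)\le r\epsilon$. The anomalies are therefore $(\delta_s,\delta_q,\epsilon)$-coincident. For $\phi=\max\{s,q\}$, the false-positive fraction of the second decomposition exceeds that of the first by
$$wt(1+H-t)\ge wt=\frac{\alpha\epsilon}{2H}.\qquad∎$$

**Proof of Theorem 2.8.** Write $h=h(Z)$ and $H=1-h$.

(a) The hypothesis is $H>r$. Let $A_0$ and $B_0$ be the supports of $f$ and $g$.

*Uniqueness.* Suppose $m\ge w'f'g'$, where $f',g'$ are probability vectors and $w'\ge w$. Every cell with $f'g'>fg$ then lies in $Z$. Put $d_s=\sum(f'-f)_+$ and $d_q=\sum(g'-g)_+$. Since $wf'\le m_s$ and $wg'\le m_q$, both are at most $r$.

Suppose $f'(s_0)>0=f(s_0)$. Then $\{s_0\}\times\operatorname{supp}g'\subseteq Z$, so $g(\operatorname{supp}g')\le h$. This gives $d_q\ge H>r$, a contradiction. Thus $f'$ is supported in $A_0$, and likewise $g'$ in $B_0$. The ratios $U=f'/f$ and $V=g'/g$ therefore have mean one under $f$ and $g$.

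Suppose $d_q>0$, so that $\sigma=\max V>1$. For $1<t<\sigma$, the rectangle $\{U\ge1/t\}\times\{V>t\}$ is nonempty and has $UV>1$. It lies in $Z$, and so
$$f(U<1/t)\ge H+g(V>t).$$
Consequently,
$$
\begin{aligned}
d_s=\mathbb E_f(1-U)_+&=\int_1^\infty f(U<1/t)\,\frac{dt}{t^2}\ \ge\ \int_1^\sigma\big(H+g(V>t)\big)\frac{dt}{t^2}\\
&=H\Big(1-\frac1\sigma\Big)+\mathbb E_g\Big[\frac{V-1}{V};\,V>1\Big]\\
&\ge H\Big(1-\frac1\sigma\Big)+\frac{d_q}{\sigma}\ >\ d_q .
\end{aligned}
$$
The last step uses $H>r\ge d_q$. Symmetrically, $d_s>0$ implies $d_q>d_s$. Hence $d_s=d_q=0$, that is, $f'=f$ and $g'=g$. Since $h<1$, some cell of $A_0\times B_0$ lies outside $Z$. At that cell $w'fg\le wfg$, so $w'=w$.

*Step 1 returns $(A_0,B_0)$.* This pair is feasible. Its weight is at least $2w$, which exceeds one because $r<1$. A pair with an empty side has weight at most one. So let $(A,B)$ be feasible with both sides nonempty.

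If $A$ contains some $s_0\notin A_0$, then $\{s_0\}\times B\subseteq Z$. Thus $g(B)\le h$, and
$$m_q(B_0\setminus B)\ge wH>\alpha\ge m_s(A\setminus A_0).$$
If instead $A\subseteq A_0$, then $m_s(A\setminus A_0)=0$. In both cases $m_s(A\setminus A_0)\le m_q(B_0\setminus B)$, with equality only if both sets are empty. Adding the symmetric inequality shows that $(A_0,B_0)$ is the unique maximizer.

*Step 2 returns $wfg$.* On $A_0\times B_0$, write a feasible product as
$$u(s)v(q)=wf(s)g(q)\exp\big(\xi(s)+\zeta(q)\big).$$
Then $\xi+\zeta\le0$ off $Z$. Let $\rho$ and $\kappa$ be the row and column sums of $m$ restricted to $A_0\times B_0$. They are positive, and each has total $w+\alpha_0$, where $\alpha_0=\sum_{A_0\times B_0}e\le\alpha$.

For real $t$, put $A_{(t)}=\{\xi>t\}$ and $B_{(t)}=\{\zeta\ge-t\}$. Then
$$\xi(s)+\zeta(q)=\int_{-\infty}^\infty\big(\mathbf 1_{A_{(t)}}(s)+\mathbf 1_{B_{(t)}}(q)-1\big)\,dt. \tag{10}$$
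The objective at $uv$ minus the objective at the feasible point $wfg$ is therefore
$$\int_{-\infty}^\infty\big(\rho(A_{(t)})+\kappa(B_{(t)})-w-\alpha_0\big)\,dt .$$
If both sets are nonempty, their product lies in $Z$. The integrand is then at most
$$wh+2\alpha_0-w-\alpha_0\le\alpha-wH<0.$$
If one set is empty, the integrand is at most zero, with equality only when the other set is all of $A_0$ or $B_0$. So $wfg$ is optimal. For any optimum, at almost every $t$ one set is empty and the other is full. By (10), $\xi+\zeta\equiv0$, and so $uv=wfg$.

(b) Now $H\le r$. Let $A\times B\subseteq Z$ attain $h$, with $a=f(A)$ and $b=g(B)$. We construct $(f',g')\ne(f,g)$ such that $f'g'\le fg$ off $A\times B$ and $\sum(f'g'-fg)_+\le r$.

If $a,b<1$, use Lemma A.3(ii). Take $t=H$ when $H>0$, and a sufficiently small $t>0$ when $H\le0$. The last three totals are then nonpositive, and the first is at most $r$.

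If $b=1$, choose $s_0\in A$ and $t=\min\{r,1\}$. Take $g'=g$ and $f'=(1-t)f+t\mathbf 1_{\{s_0\}}$. The excess lies in $\{s_0\}\times B$ and has mass at most $t$. Also $f'\ne f$, because $f$ is not a point mass. The case $a=1$ is symmetric.

Lemma A.3(i), with its point mass placed in $Z$, gives the second decomposition. Every valid bound then exceeds the first decomposition's $\mathrm{FP}$ for the rule $\mathbf 1\{f'g'>fg\}$. ∎

**Proof of Theorem 2.9.** (a) The value $\alpha'=\alpha$ qualifies by Lemma A.1(iii), so $\hat\alpha\le\alpha$. Suppose $\alpha'<\alpha$ qualifies. Put $w'=1-\alpha'$, and let $u'_k,v'_k$ be the corresponding iterates.

We claim that $w'u'_k\le wu_k$ and $w'v'_k\le wv_k$. Equality holds at $k=0$. If the claim holds at $k$, then $v_k'\le v_k$. So whenever $t$ is admissible for $u'_{k+1}(s)$, the value $tw'/w$ is admissible for $u_{k+1}(s)$. The symmetric argument completes the induction.

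By the claim and (4),
$$w'\le w'\int u'_{k+1}\le w(1+E_k).$$
Letting $k\to\infty$ in (5), with $\lambda=r\epsilon$, gives $\alpha-\alpha'\le3\alpha\epsilon/\gamma$.

(b) For a fixed cell and $0\le x\le m$, the Chernoff bound gives
$$\mathbb P(\hat m\le x)\le\exp\big(-n\,\mathrm{KL}(x\,\|\,m)\big),$$
where $\mathrm{KL}$ is the divergence between Bernoulli laws. This divergence dominates the squared Hellinger distance, so it is at least $(\sqrt x-\sqrt m)^2$. Hence $\mathbb P(\bar m<m)\le\exp(-L)$ for each cell. By a union bound, $\bar m\ge m$ everywhere with probability at least $1-\eta$. We work on this event.

By Cauchy–Schwarz, $\sum\sqrt{\hat m}\le\sqrt M$, so $\sum(\bar m-m)\le\Delta$. This proves the statement about $J$.

Put $\bar w=1-\bar\alpha\le w$. Since $\bar m\ge wfg$, Lemma A.1(iii) gives $\min\{\bar m,\bar wu_kv_k\}\ge wfg$. Thus $\bar D_k\ge\mathrm{FP}$.

Finally, write $\bar m=\bar wfg+\bar e$, where
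$$\bar e=e+(\bar\alpha-\alpha)fg+(\bar m-m)\ge0.$$
The total mass of $\bar e$ is at most $\bar\alpha+\Delta$. Its mass off $Z$ is at most $\alpha\epsilon+\bar\alpha-\alpha+\Delta$. Lemma A.2 applies with margin $\bar\gamma$ and gives
$$\bar D_\infty(\phi)-\mathrm{FP}(\phi)\le\bar D_\infty(\phi)-\bar w\sum\phi fg\le\frac{3(\alpha\epsilon+\bar\alpha-\alpha+\Delta)}{\bar\gamma}.\qquad∎$$
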